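# A Sharp Detector-Budget Threshold for Solving the Inspection Game Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum inspection game of Bahamondes and Dahan, in which a defender places $r_D$ imperfect detectors and an attacker targets $r_A$ of $m$ components. Their exact method repeatedly solves an NP-hard best response problem. We ask for which detector budgets the game itself is hard. Suppose that each location monitors at most $\Delta$ components. For one attack and equal detection probabilities, we compute an exact equilibrium in polynomial time whenever $r_D\le m/(\Delta^2-\Delta+1)$, however the monitoring sets overlap. When $\Delta$ is part of the input, computing the value becomes NP-hard if this bound is raised by any fixed $\varepsilon>0$, and also if its denominator is lowered to $\Delta^2-\Delta-\varepsilon$. If each component is monitored from at most $d$ locations, where $2\le d\le\Delta$, the threshold is $dm/(\Delta(\Delta(d-1)+1))$. For fixed $d$ and large fixed $\Delta$, hardness begins within a factor $1+2/\sqrt\Delta$ of it. Under a rescaled bound, the algorithm also handles multiple attacks and location-specific probabilities. It rests on a strengthening of the Füredi–Kahn–Seymour theorem in which every matching must obey a cardinality constraint.

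## 1. Introduction

### 1.1. Motivation

The operator of a gas or water network usually has far fewer detectors than places to put them. Against a strategic attacker, the operator must randomize their positions and coordinate them, since two detectors that watch the same component partly duplicate each other.

Bahamondes and Dahan [1] model this task as a zero-sum game with overlapping monitoring sets and location-specific detection probabilities. They prove that the defender's best response problem is NP-hard. Their exact algorithm therefore solves a sequence of mixed-integer programs, and their polynomial-time algorithm is approximate. In contrast, the game with disjoint monitoring sets can be solved efficiently [2].

Hardness of the best response problem does not settle the complexity of the game. A hard attack strategy may concentrate on a small part of the system, whereas an equilibrium may spread scarce detectors so thinly that they need not interfere. This leads to our research question: *Up to what detector budget can the inspection game be solved exactly in polynomial time, regardless of how the monitoring sets are arranged?*

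### 1.2. Contributions

We identify an explicit budget $B$ up to which a compact linear program gives the value of the game, and we construct equilibrium strategies in polynomial time (Theorem 1). The result allows multiple attacks and heterogeneous detection. For one attack, equal detection probabilities and unrestricted overlap,

$$B=\frac{m}{\Delta^2-\Delta+1}.$$

The best response problem remains NP-hard below the threshold (Proposition 1).

The main obstacle is that the detector budget must hold in every realization of the defender's strategy. The known rounding theorems for hypergraph matchings enforce it only in expectation. We show that it can be enforced in every realization with no loss in the constant (Theorem 2).

We then prove lower bounds for one attack and equal detection probabilities. When $\Delta$ is part of the input, the game is NP-hard with $r_D<B+\varepsilon$, for every overlap bound $d\ge2$ (Theorem 3). For unrestricted overlap, the denominator of $B$ cannot be lowered by $1+\varepsilon$ unless P = NP (Theorem 4). For fixed $\Delta$, we obtain hardness within a factor of $B$ that tends to one as $\Delta$ grows (Theorem 5). Finally, the dependence of $B$ on the number of attacks and on the detection probabilities is asymptotically optimal (Corollary 1).

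## 2. Literature Review

Dahan, Sela and Amin [4] analyze the game with perfect detection through minimum set covers and maximum set packings. Their strategies are exact when the two have the same size. Bahamondes and Dahan solve the disjoint case with imperfect detection in [2] and treat general overlap in [1]. Theorem 1 needs neither disjointness nor equality of covering and packing numbers.

Relaxations in terms of marginal probabilities are standard in security games [11], and their solutions need not be implementable [12, 14]. For identical resources with perfect protection, Korzhyk, Conitzer and Parr [12] give a polynomial-time algorithm for schedules of size two and prove NP-hardness for size three. Xu [17] shows that equilibrium computation and best response are polynomially equivalent when the targets may have arbitrary payoffs. Here all components have the same worth, which permits the two problems to separate.

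Füredi, Kahn and Seymour [7], extending Füredi [6], prove that the weighted matching relaxation for $\Delta$-uniform hypergraphs has integrality gap at most $\Delta-1+1/\Delta$. Chan and Lau [3] make this algorithmic. Their result is equivalent to Theorem 2(a) without the limit on the size of the matchings. That limit plays the role that equitability plays in the Hajnal–Szemerédi theorem [10]. Single-element exchanges, which we use, are a familiar tool for equitable coloring.

Our reductions also have precedents in graph coloring. Theorem 5 extends to block designs the degree-reduction gadget of Emden-Weinert, Hougardy and Kreuter [5], which Molloy and Reed [15] showed to be optimal for coloring graphs of large maximum degree. Theorem 3 hides a small hard instance inside a nearly extremal one, in the spirit of Kühn and Osthus [13].

**Outline.** Section 3 defines the game, and Section 4 introduces its compact relaxation. Section 5 gives the exact algorithm, Section 6 the lower bounds, and Section 7 the remaining questions. All proofs appear in the appendix.

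## 3. Model Description

We use the model of [1]. There is a set $\mathcal V$ of $n$ locations and a set $\mathcal E$ of $m$ components. Location $v$ has a nonempty monitoring set $\mathcal C_v\subseteq\mathcal E$ and a rational detection probability $p_v\in(0,1]$. Every component lies in some monitoring set.

The defender chooses a set $S$ of at most $r_D$ locations, and the attacker chooses at most $r_A$ components, where $1\le r_D\le n$ and $1\le r_A\le m$. An attack on $e$ goes undetected with probability

$$u(S,e)=\prod_{v\in S:\,e\in\mathcal C_v}(1-p_v).$$

Both players may randomize. The defender minimizes the expected number of undetected attacks, and the attacker maximizes it.

A mixed inspection strategy $\sigma$ detects an attack on $e$ with probability $\pi_e(\sigma)=1-\mathbb E_{S\sim\sigma}\,u(S,e)$. Let $F(\pi)$ be the sum of the $r_A$ smallest entries of a vector $\pi$. The value of the game is then $r_A-\max_\sigma F(\pi(\sigma))$. As in [1, Lemma 2], we describe attack strategies by marginal probabilities $\rho\in[0,1]^{\mathcal E}$ with $\sum_e\rho_e\le r_A$. A mixed strategy with these marginals can be computed in polynomial time.

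Throughout, $\Delta\ge2$ is an upper bound on the sizes of the monitoring sets. The *overlap bound* $d\in\{2,3,\dots\}\cup\{\infty\}$ is an upper bound on the number of locations monitoring a component. For finite $b$, put

$$\phi(b,t)=\frac{b}{t(b-1)+1}.$$

Writing $p_{\min}$ and $p_{\max}$ for the extreme detection probabilities, we define

$$\theta^*=\phi(\min\{d,\Delta\},\Delta),\qquad B=\frac{p_{\min}}{p_{\max}}\cdot\frac{\theta^*\,(m-r_A+1)}{\Delta}.$$

We call an instance *homogeneous* if $r_A=1$ and all $p_v$ equal one number $p$. In that case

$$B=\frac{dm}{\Delta(\Delta(d-1)+1)}\quad\text{if }d\le\Delta,\qquad B=\frac{m}{\Delta^2-\Delta+1}\quad\text{if }d\ge\Delta.$$

## 4. Preliminaries

If location $v$ receives a detector with probability $x_v$, the union bound gives

$$\pi_e\le \ell_e(x):=\sum_{v:\,e\in\mathcal C_v}p_vx_v. \tag{1}$$

Equality holds if and only if, almost surely, at most one detector monitors $e$. Replacing $\pi$ by $\ell(x)$ yields the *additive relaxation*

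$$z^*=\max\Big\{r_A\gamma-\sum_e\lambda_e:\ \gamma-\lambda_e\le\ell_e(x)\ \ \forall e,\quad \sum_vx_v\le r_D,\quad x,\lambda\ge0,\quad\gamma\in\mathbb R\Big\}. \tag{A}$$

**Lemma 1.** *Every optimal solution of (A) satisfies $F(\ell(x))=z^*$. An optimal dual solution provides an attack strategy that guarantees at least $r_A-z^*$ undetected attacks in expectation.*

A *packing* is a set of locations whose monitoring sets are pairwise disjoint. A random packing is *$\theta$-regular* if it monitors every component with probability exactly $\theta$.

**Lemma 2.** *Consider a homogeneous instance whose monitoring sets all have size $\Delta$, and let $\theta=r_D\Delta/m$. Its value is at least $1-p\theta$. Equality holds if and only if some $\theta$-regular random packing always has at most $r_D$ locations.*

Our examples use Steiner systems. A *$(b,t)$-design* has $t(b-1)+1$ points and a family of blocks of size $b$, such that any two points lie in exactly one block. Each point then lies in $t$ blocks. We regard points as locations and blocks as components.

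A projective plane of order $q$ is a $(q+1,q+1)$-design, and one exists for every prime power $q$. By Wilson's theorem [16], for each fixed $b\ge2$, a $(b,t)$-design exists whenever $t$ is a sufficiently large multiple of $b$.

## 5. Exact Solution Method

**Theorem 1.** *If $r_D\le B$, then the value of the game is $r_A-z^*$, and a Nash equilibrium can be computed in time polynomial in the input size. Neither $\Delta$ nor $d$ needs to be fixed.*

To prove this, we solve (A) and discard all coverage above the $r_A$-th smallest entry of $\ell(x)$. Each location is thereby split into a chain of nested subsets of its monitoring set. It remains to select these subsets with prescribed probabilities, so that they never overlap and never exceed the budget.

The next theorem performs this step. A *matching* is a collection of pairwise disjoint members of a set family, and a *chain* is a collection totally ordered by inclusion.

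**Theorem 2.** *Let $\mathcal F$ be a finite family of nonempty sets of size at most $\Delta$, with repetitions allowed, and let $r$ be a positive integer. Let $y\in\mathbb Q_{\ge0}^{\mathcal F}$ satisfy $\sum_fy_f\le r$ and $\sum_{f\ni e}y_f\le\theta$ for every element $e$. Suppose that either*

*(a) $\theta=\phi(\Delta,\Delta)=1/(\Delta-1+1/\Delta)$, or*

*(b) $\theta=\phi(d,\Delta)$ for an integer $d\ge2$, and $\mathcal F$ is partitioned into chains such that each element occurs in at most $d$ chains.*

*Then one can compute in polynomial time a distribution on matchings with at most $r$ members that includes each $f$ with probability exactly $y_f$.*

The size limit does not follow from the existence of a random matching with the right marginals. Take one set that meets three pairwise disjoint sets, and give all four weight $1/2$. The total weight is two, yet the only such random matching has one or three members.

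Algorithm 1 finds the distribution through exchanges, without solving a best response problem. In case (a), we first write $y$ as a convex combination of sparse vectors and apply the algorithm to each.

> **Algorithm 1: Rounding by exchanges**
>
> 1. Set $\alpha=0$ and start with the distribution concentrated on the empty matching.
> 2. Let $\mathcal N$ consist of all matchings in the support of $y$ that have at most $r$ members and arise from a current outcome by deleting at most one member and adding at most one.
> 3. Maximize $\alpha\in[0,1]$ subject to some distribution on $\mathcal N$ having marginals at least $\alpha y$. Take a basic optimal solution.
> 4. Delete members from outcomes until the marginals equal $\alpha y$. If $\alpha<1$, return to step 2.

Avoiding best responses matters, because that problem stays hard below the threshold.

**Proposition 1.** *The defender's best response problem is NP-hard on homogeneous instances with $p=1$, $\Delta=3$, $d=2$ and $r_D\le B$.*

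Whenever the corresponding design exists, the additive relaxation can fail with one more detector.

**Proposition 2.** *Let $2\le d\le\Delta$, and suppose that a $(d,\Delta)$-design exists. For every integer $j\ge1$, there is a homogeneous instance with $B=j$ and $r_D=j+1$ whose value exceeds $1-z^*$.*

## 6. Hardness Above the Threshold

Proposition 2 concerns a single relaxation. We now give limits that apply to all polynomial-time algorithms, unless P = NP. Theorems 3–5 hold for every fixed rational $p\in(0,1]$ and every fixed $\varepsilon\in(0,1)$.

### 6.1. Monitoring Sets of Unbounded Size

In this subsection, $\Delta$ is the size of the largest monitoring set and varies with the input.

**Theorem 3.** *For every $d\in\{2,3,\dots\}\cup\{\infty\}$, computing the value is NP-hard on homogeneous instances with overlap bound $d$ and $r_D<B+\varepsilon$.*

Thus $\lfloor B\rfloor$ detectors always give a tractable game, while allowing one more makes the problem NP-hard.

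The instances of Theorem 3 have $r_D$ much smaller than $\Delta$. They therefore say little about the lower-order terms in the denominator of $B$. The next result addresses those terms.

**Theorem 4.** *With unrestricted overlap, computing the value is NP-hard on homogeneous instances with*

$$r_D\le\frac{m}{\Delta^2-\Delta-\varepsilon}.$$

### 6.2. Monitoring Sets of Fixed Size

Hardness near $B$ does not require monitoring sets that grow with the input.

**Theorem 5.** *Computing the value is NP-hard on homogeneous instances in each of the following settings.*

*(a) The overlap bound $d$ is finite and fixed, $\Delta$ is fixed and sufficiently large in terms of $d$, and $r_D\le(1+2/\sqrt\Delta)B$.*

*(b) The overlap is unrestricted, $\Delta$ is fixed, $\Delta-2$ is a prime power, and $r_D\le m/(\Delta^2-2\Delta-\varepsilon)$.*

For example, with monitoring sets of size at most nine, homogeneous instances are tractable for $r_D\le m/73$ and NP-hard for $r_D\le m/(63-\varepsilon)$.

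The factors $p_{\min}/p_{\max}$ and $m-r_A+1$ in $B$ are also needed.

**Corollary 1.** *Fix an integer $d\ge2$, rationals $0<p_1\le p_2\le1$, and $\beta,\varepsilon\in(0,1)$. For every sufficiently large fixed $\Delta$, computing the value is NP-hard on instances with $p_{\min}=p_1$, $p_{\max}=p_2$, $|r_A/m-\beta|\le\varepsilon$ and $r_D\le(1+\varepsilon)B$.*

## 7. Conclusion

Up to the budget $B$, a polynomial-time algorithm can replace the mixed-integer programs of [1] with no loss in accuracy. Unless P = NP, this guarantee cannot be extended by even one detector over all instances. The tractable range is one of scarce resources, in which the detectors monitor at most a fraction $\theta^*\le2/(\Delta+1)$ of the system at a time.

Two gaps remain. For unrestricted overlap, we have not determined the best denominator between $\Delta^2-\Delta$ and $\Delta^2-\Delta+1$. By Proposition 2, an algorithm for that range must go beyond the additive relaxation. For fixed $\Delta$, our bounds agree only asymptotically. Our lower bounds also concern the exact value, and we leave approximation just above $B$ for future work.

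# Proofs of Statements

For a vector $x$ and a set $K$, we write $x(K)=\sum_{v\in K}x_v$.

## Proof of Lemma 1

For fixed $x$, the objective of (A) is maximized by letting $\gamma$ be the $r_A$-th smallest entry of $\ell(x)$ and $\lambda_e=\max\{0,\gamma-\ell_e(x)\}$. The maximum is $F(\ell(x))$.

The dual of (A) minimizes $r_D\mu$ subject to $\rho\in[0,1]^{\mathcal E}$, $\sum_e\rho_e=r_A$, and $p_v\rho(\mathcal C_v)\le\mu$ for all $v$. Against an optimal $\rho$, a feasible set $S$ detects at most $\sum_{v\in S}p_v\rho(\mathcal C_v)\le r_D\mu=z^*$ attacks in expectation. ∎

## Proof of Lemma 2

Summing (1) gives $\sum_e\pi_e\le p\Delta r_D=p\theta m$, so $\min_e\pi_e\le p\theta$. If equality holds, then every $\pi_e$ equals $p\theta$ and (1) is tight for every $e$. The strategy is then a $\theta$-regular random packing. Conversely, such a packing has $\pi_e=p\theta$ for all $e$. ∎

## Proof of Theorem 1

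We use Theorem 2, which is proved below. Let $x$ be optimal for (A), and let $\gamma$ be the $r_A$-th smallest entry of $\ell=\ell(x)$. Then

$$(m-r_A+1)\gamma\le\sum_e\ell_e\le p_{\max}\Delta r_D,$$

so $r_D\le B$ implies $\gamma\le p_{\min}\theta^*$.

For $e\in\mathcal C_v$, put $z_{v,e}=x_v$ if $\ell_e\le\gamma$, and $z_{v,e}=x_v\gamma/\ell_e$ otherwise. Then

$$\sum_vp_vz_{v,e}=\min\{\ell_e,\gamma\},\qquad \sum_vz_{v,e}\le\gamma/p_{\min}\le\theta^*.$$

For each $v$, list the distinct positive values of $z_{v,e}$ as $t_1<\dots<t_j$, and let $t_0=0$. Create the sets $\{e\in\mathcal C_v:z_{v,e}\ge t_i\}$ with weights $t_i-t_{i-1}$. They form a chain of total weight at most $x_v$, and those containing $e$ have total weight $z_{v,e}$.

Apply Theorem 2 to all these sets with $r=r_D$, using (a) if $d\ge\Delta$ and (b) otherwise. Given the random matching, place a detector at each location whose chain contributes a member. This uses at most $r_D$ detectors.

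At most one member of the matching contains $e$. It belongs to the chain of $v$ with probability $z_{v,e}$, and an attack on $e$ is then detected with probability at least $p_v$. Hence $\pi_e\ge\min\{\ell_e,\gamma\}$ for all $e$, which gives $F(\pi)\ge F(\ell)=z^*$. Together with the attack strategy of Lemma 1, this is an equilibrium. ∎

## Lemmas for Theorem 2

Delete the members of weight zero, and let $N=|\mathcal F|$. We may assume that $N\ge1$. Since every $y_f\le\theta\le1$, we may also assume that $r\le N$. In case (a), the two lemmas below use an additional property:

$$\text{every subfamily }T\text{ of sets of size exactly }\Delta\text{ covers at least }|T|\text{ elements.} \tag{2}$$

Given $T\subseteq\mathcal F$ and $f\in T$, say that a matching $M$ *blocks* $f$ if $M$ contains a member of $T$ meeting $f$, possibly $f$ itself, or contains two members meeting $f$.

**Lemma 3.** *Assume (b), or assume (a) and (2). Let $M$ be a random matching with marginals $\alpha y$. Every nonempty $T\subseteq\mathcal F$ has a member that is blocked with probability at most $\alpha$.*

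*Proof. Case (a).* If some $f\in T$ has fewer than $\Delta$ elements, then $M$ meets $f$ with probability at most $\alpha(\Delta-1)\theta\le\alpha$.

Otherwise, by (2), some element $e$ covered by $T$ lies in at most $\Delta$ members of $T$. Choose $f$ to have the largest weight $\tau=y_f$ among them. Their total weight is at most $\min\{\theta,\Delta\tau\}$.

If $f$ is blocked, then either a member of $M\cap T$ contains $e$, or a member of $M$ other than $f$ meets $f\setminus\{e\}$. Indeed, when two members of $M$ meet $f$, neither is $f$ and at most one contains $e$. The blocking probability is therefore at most

$$\alpha\big[\min\{\theta,\Delta\tau\}+(\Delta-1)(\theta-\tau)\big].$$

The bracket is largest at $\tau=\theta/\Delta$, where it equals $\theta(\Delta-1+1/\Delta)=1$.

*Case (b).* Choose a chain whose intersection $A$ with $T$ has the largest total weight $\tau$. Let $f$ be a smallest set in $A$, so that every member of $A$ contains $f$. Put $c_g=1$ for $g\in T$ and $c_g=1/2$ otherwise. The indicator that $f$ is blocked is at most

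$$|M\cap A|+\sum_{e\in f}\ \sum_{g\in M\setminus A:\ e\in g}c_g.$$

For $e\in f$, the members outside $A$ that contain $e$ have total weight at most $\theta-\tau$. Those among them that lie in $T$ come from at most $d-1$ other chains, so their weight is also at most $(d-1)\tau$. The blocking probability is thus at most

$$\alpha\Big[\tau+\frac\Delta2\big(\theta-\tau+\min\{\theta-\tau,(d-1)\tau\}\big)\Big].$$

The bracket increases up to $\tau=\theta/d$ and decreases afterwards. Its maximum is $\theta(1+\Delta(d-1))/d=1$. ∎

**Lemma 4.** *Under the assumptions of Lemma 3, each round of Algorithm 1 increases $\alpha$ by at least $(1-\alpha)/(2Nr^2)$.*

*Proof.* Let $M$ be the current random matching. Put $\delta=1/(2Nr)$ and $\alpha'=\alpha+(1-\alpha)\delta/r$. By the separating hyperplane theorem, it suffices to show that

$$\max_{M'\in\mathcal N}w(M')\ge\alpha'\,w\cdot y$$

for every $w\ge0$ with $\max_fw_f=1$. We have $w\cdot y\le r$ and $\mathbb E\,w(M)=\alpha\,w\cdot y$. It is therefore enough to replace $M$, on an event of probability at least $1-\alpha$, by a matching in $\mathcal N$ whose $w$-weight is larger by at least $\delta$.

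At most $N-1$ entries of $w$ are below one. Hence one of the intervals $[1-j\delta,1-(j-1)\delta)$, $j=1,\dots,N$, contains no entry. For this $j$, let $T=\{f:w_f\ge1-(j-1)\delta\}$. Each member of $T$ has weight greater than $1-1/(2r)\ge\delta$, and outweighs each member outside $T$ by more than $\delta$.

Suppose first that some outcome $M_0$ consists of $r$ members of $T$. Then $w(M_0)\ge r-1/2$. Since $\mathbb E|M|\le\alpha r$, we have $|M|\le r-1$ with probability at least $1-\alpha$. On that event, replacing $M$ by $M_0$ gains at least $1/2\ge\delta$.

Otherwise, take $f\in T$ from Lemma 3. With probability at least $1-\alpha$ it is not blocked, and one of the following applies.

- Exactly one member of $M$ meets $f$. That member is outside $T$, and we exchange it for $f$.
- No member meets $f$, and $|M|<r$. We add $f$.
- No member meets $f$, and $|M|=r$. Some member is outside $T$, and we exchange it for $f$.

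Each operation gains at least $\delta$. ∎

## Proof of Theorem 2

In case (a), consider the polytope of nonnegative vectors that have the same total weight as $y$ and the same weight through each element. In polynomial time, we can write $y$ as a convex combination of at most $|\mathcal F|+1$ of its vertices [9]. It suffices to round each vertex.

At a vertex, the vectors $(\mathbf 1_f,1)$ with $f$ in the support are linearly independent. For sets of size $\Delta$, the last coordinate is the sum of the others divided by $\Delta$. Their incidence vectors are thus independent, which gives (2). So Lemma 4 applies in both cases.

A basic solution in step 3 has at most $N+1$ outcomes. In step 4, correcting one marginal splits at most one outcome into two. Hence there are always at most $2N+1$ outcomes, and $|\mathcal N|=O(N^3)$.

Besides its variable bounds, the program in step 3 has $N+1$ constraints. Up to sign, their coefficients are $0$, $1$ or entries of $y$. By Cramer's rule, its optimal value has denominator at most $2^L$, where $L$ is polynomial in the input size and independent of the round. After $2Nr^2L$ rounds, Lemma 4 gives $1-\alpha\le\exp(-L)<2^{-L}$. Thus $\alpha=1$. ∎

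## Proof of Proposition 1

Deciding whether a graph of maximum degree three has a vertex cover of size at most $r_D$ is NP-hard [8]. After removing isolated vertices, use the vertices as locations and the edges as components. Add $6r_D$ components, each with its own location, so that $B=m/6\ge r_D$.

Let the attacker target a uniformly random edge of the original graph. A best response detects this attack with certainty if and only if the vertex cover exists. ∎

## Proof of Proposition 2

Take $j$ disjoint copies of the design. There are $m=j\Delta(\Delta(d-1)+1)/d$ components, so $B=j$. A uniform vector $x$ gives $z^*=pr_D\Delta/m$.

Any two locations in one copy share a component, so a packing has at most $j$ locations. For $r_D=j+1$, no random packing is therefore $(r_D\Delta/m)$-regular. Lemma 2 completes the proof. ∎

## Lemma for Theorems 3–5

For each fixed $k\ge3$, graph $k$-colorability is NP-hard [8]. We use the following standard reformulation. The graph $H\square K_k$ has vertex set $V(H)\times\mathbb Z_k$. Distinct vertices $(a,i)$ and $(b,j)$ are adjacent if $a=b$, or if $ab\in E(H)$ and $i=j$.

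**Lemma 5.** *Let $H$ have $h$ vertices. If $H$ is $k$-colorable, then $H\square K_k$ has a proper $k$-coloring with classes of size $h$. If $H\square K_k$ has an independent set of size $h$, then $H$ is $k$-colorable.*

*Proof.* Given a coloring $c$ of $H$, color $(a,i)$ by $c(a)+i$. Conversely, an independent set of size $h$ contains exactly one pair $(a,i)$ for each $a$, and these pairs define a proper coloring. ∎

## Proof of Theorem 3

Given $H$ with $h$ vertices, let $G=H\square K_3$. Obtain $G^+$ by adding an apex adjacent to all of $G$, so that $G^+$ has $N=3h+1$ vertices.

We need a $(b,t)$-design of polynomial size with $t\ge b$ and $t>2h(N^2+1)/\varepsilon$. For $d=\infty$, take a projective plane of prime order, so that $b=t$.

For finite $d$, take $b=d$. By the theorems of Dirichlet and Wilson, we can fix a prime $q\equiv1\pmod{d(d-1)}$ for which a design with $q$ points and block size $d$ exists. Placing a copy of it on each line of the affine space $\mathbb F_q^j$ gives a design with $q^j$ points. We use the smallest adequate $j$.

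Let the design have $\nu=t(b-1)+1$ points. Fix a point $o$, and let $K$ be the set of the others. The *main part* of the instance has locations $K\cup V(G^+)$. We describe its components by the locations that monitor them:

- each block avoiding $o$;
- for each $a\in V(G^+)$, each block through $o$ with $o$ replaced by $a$;
- each edge of $G^+$, together with $b-2$ fixed points of $K$.

Add $h-1$ disjoint copies of the design. Set $r_D=h$ and $k=\nu+3$. There are $hk$ locations, and each component is monitored from exactly $b$ of them.

*The budget.* We have $t\le\Delta\le t+N^2$ and $m\ge h\nu t/b$. For both finite and infinite $d$, this gives

$$B\ge h\Big(\frac{t-1}{\Delta}\Big)^2\ge h\Big(1-\frac{2(N^2+1)}{t}\Big)>r_D-\varepsilon.$$

We show that the value is at most $1-pb/k$ if and only if $H$ is 3-colorable.

*Suppose that $H$ is 3-colorable.* Color $G$ as in Lemma 5. Give the points of $K$ and the apex $\nu$ distinct new colors, and use these colors once each in every added design. All $k$ color classes are packings of size $h$. A uniformly random class gives $\pi_e=pb/k$ for every $e$.

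*Suppose that some strategy has $\pi_e\ge pb/k$ for all $e$.* Let $x$ be its marginals, and put $\xi_v=x_v-1/k$. The budget gives $\xi(\mathcal V)\le0$. By (1), $\xi$ has a nonnegative sum over the locations monitoring each component. Summing over blocks shows that $\xi$ has a nonnegative sum on each added design. Its sum on the main part is therefore at most zero.

Fix $a\in V(G^+)$, and consider the design with $o$ replaced by $a$. Summing over all its blocks, and then over its blocks through $a$, gives

$$\xi(K)+\xi_a\ge0,\qquad \xi(K)+t\xi_a\ge0.$$

If $\xi(K)>0$, the sum on the main part is at least $(1-N/t)\xi(K)>0$. If $\xi(K)<0$, it is at least $(N-1)|\xi(K)|>0$. Hence $\xi(K)=0$, and then $\xi_a=0$ for all $a$.

It follows that every block of this design has sum zero. Summing over the blocks through $v\in K$ yields $(t-1)\xi_v=0$. Thus $x=1/k$ throughout the main part, and (1) is tight there. Almost surely, the strategy restricts to a packing of the main part.

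In such a packing, choosing the apex or a point of $K$ excludes all other locations. The event that none of these $\nu$ locations is chosen therefore has probability $3/k$. Conditional on it, the chosen vertices of $G$ form an independent set of expected size $(3h/k)/(3/k)=h$. By Lemma 5, $H$ is 3-colorable. ∎

## Proof of Theorem 4

Let $G=H\square K_3$ have $N=3h$ vertices and edge set $E$. Choose a prime $q$ with $N^3<q\le2N^3$, and put

$$\Delta=q+1,\quad J=\lceil2\Delta^2/\varepsilon\rceil,\quad k=Jq^2+3q,\quad c=(J+2)q,\quad \theta=c/k,$$

$$R=2q(q+1-|E|)-2|E|=2(q+1)(q-|E|).$$

The affine plane of order $q$ has $q+1$ parallel classes of $q$ lines each. Assign distinct classes to the vertices and edges of $G$. We call every class not assigned to an edge a *vertex class*. Its degree is the degree of its vertex, or zero if it is unassigned.

The components consist of $ck$ *cells*, each a copy of the set of lines, and a common *pool* of $kR$ components. Each cell has locations with the following monitoring sets:

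- for each point, the $q+1$ lines through it;
- for each edge class $P$ and each line $l$ in the class of one of its endpoints, the set $P\cup\{l\}$;
- for each vertex class $P$ and each pool component $e$, the set $P\cup\{e\}$.

A location of the second or third type *occupies* $P$. Every monitoring set has size $\Delta$. Set $r_D=\theta m/\Delta=c(cq+2(q-|E|))$. The instance has polynomial size, and

$$\frac m{r_D}=\Delta\Big(q-\frac{2q-3}{J+2}\Big)\ge\Delta^2-\Delta-\varepsilon.$$

Using Lemma 2, we show that the value is $1-p\theta$ if and only if $H$ is 3-colorable.

*Suppose that $H$ is 3-colorable.* Color $G$ with three colors, and give the unassigned classes the first color. We build a schedule of $k$ slots for one cell. Each point location is used alone in $J$ slots. The remaining $3q$ slots form three phases of length $q$, one for each color.

During the phase of a vertex, each incident edge occupies its own class and takes one line from the class of that vertex. In slot $s$ of the phase, the $i$-th incident edge takes line $i+s\bmod q$. Each vertex class of degree $g$ is occupied in $2q-g$ of the slots outside its own phase. Each such occupation requests one pool component.

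In every slot, the monitoring sets are disjoint within the cell. Each line is monitored in $Jq+2q=c$ slots. The total number of pool requests is $R$.

Run each of the $k$ cyclic shifts of this schedule in $c$ cells, and choose a uniformly random slot. Exactly $cR\le kR$ pool requests occur, and we serve them by a uniformly random injection into the pool. The resulting packing is $\theta$-regular. It always monitors $c^2q(q+1)+cR=\theta m$ components, so it has $r_D$ locations.

*Suppose that a $\theta$-regular random packing exists.* In a cell, a point location excludes every other location of that cell. Let $\psi$ be the probability that no point location of the cell is chosen, and put

$$L=q\theta-(1-\psi)=\psi+\frac{2q^2-3q}{k}>0.$$

For a class $P$, let $a_P$ be the probability that it is occupied. Let $i_P$ be the expected number of its lines taken as the extra line of an edge location. A point location monitors exactly one line of $P$, so regularity gives

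$$qa_P+i_P=L.$$

Each edge class has $i_P=0$ and $a_P=L/q$. The values $i_P$ of the vertex classes therefore sum to $|E|L/q$. Hence the expected number of pool components used by the cell is

$$\frac Lq\Big(q+1-|E|-\frac{|E|}q\Big)=\frac{LR}{2q^2}.$$

The total over the $ck$ cells is $\theta kR=cR$, so some cell has $L\le2q^2/k$. For this cell,

$$0<\frac Lq\le\psi=L-\Big(1-\frac3{2q}\Big)\frac{2q^2}{k}\le\frac{3L}{2q}.$$

Condition on no point location of this cell being chosen, and put $\eta=N/q$. Each edge class is then occupied with probability at least $2/3$. Since $i_P\le N\psi$, each vertex class is occupied with probability at least $2/3-\eta$.

Let $Y$ be the set of vertices of $G$ whose classes are unoccupied. Each vertex lies in $Y$ with probability at most $1/3+\eta$. An occupied edge has an endpoint in $Y$, so each edge meets $Y$ with probability at least $2/3$. Consequently, each edge has both endpoints in $Y$ with probability at most $2\eta$. As $G$ has no isolated vertices, each vertex also lies in $Y$ with probability at least $1/3-\eta$.

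Deleting one endpoint of each edge inside $Y$ leaves an independent set of expected size at least

$$h-\eta(N+2|E|)\ge h-N^3/q>h-1.$$

By Lemma 5, $H$ is 3-colorable. ∎

## Lemma for Theorem 5

A *copier* with parameters $d,t,s$ has a set $K$ of $t(d-1)$ inner locations and $s$ terminal locations. It must satisfy the following conditions.

1. Each component is monitored from exactly $d$ locations, at most one of which is a terminal.
2. Any two inner locations share a component, and each monitors at most $\Delta$ components.
3. Each terminal monitors exactly $t$ components, whose sets of inner locations partition $K$.

**Lemma 6.** *Fix a copier with $d,t\ge2$ and $s(\Delta-t)>\Delta$, and let $k=t(d-1)+1$ and $\theta=d/k$. From a graph $H$, one can construct in polynomial time an instance with overlap bound $d$, all monitoring sets of size $\Delta$, $\Delta\mid m$ and $r_D=\theta m/\Delta$, with two properties. If $H$ is $k$-colorable, there is a $\theta$-regular random packing of size $r_D$. If there is any $\theta$-regular random packing, $H$ is $k$-colorable.*

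*Proof.* Start with the vertices of $H\square K_k$ as locations. For each edge, create a component monitored from its endpoints and from $d-2$ new locations.

An *expansion* replaces every location by a copier and distributes the components of that location as evenly as possible among the $s$ terminals. Note that $s\ge2$. If the largest monitoring set has size $\Delta+j$ with $j\ge1$, then after an expansion each terminal monitors at most

$$t+\lceil(\Delta+j)/s\rceil\le\Delta+\lceil(j-1)/s\rceil\le\Delta+j/2$$

components. If all monitoring sets have size at most $\Delta$, an expansion preserves this. We expand at least once, and continue until all sizes are at most $\Delta$. This takes logarithmically many rounds, each of which increases the size by a constant factor.

Next take $kd$ numbered copies of the system, in $k$ groups of $d$ consecutive copies. For each group and each location $v$, add $\Delta-|\mathcal C_v|$ components monitored from the $d$ copies of $v$. Now $m=n\Delta/d$ is a multiple of $\Delta$, and we set $r_D=n/k$.

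Suppose that $H$ is $k$-colorable. Since $k\ge d$, the initial locations can be colored with $k$ colors so that each class is a packing. An expansion preserves this: the terminals inherit the old color, and the inner locations receive the other $k-1$ colors. Finally, shift the colors by $i$ modulo $k$ in copy $i$. All classes are then packings of size $n/k$, and a uniformly random class is $\theta$-regular.

For the converse, we claim that a $\theta$-regular random packing of an expanded system yields a random packing of the previous system with all marginals $1/k$. Let $x$ be the marginals in the expanded system, and put $\xi_v=x_v-1/k$. For a terminal $a$ of a copier, regularity and condition 3 give

$$\xi(K)+t\xi_a=0.$$

A packing contains at most one location of $K\cup\{a\}$, so $\xi(K)+\xi_a\le0$. Thus $\xi_a\ge0$, and all terminals of one copier have the same value $\xi_a$.

Each old component is monitored from $d$ terminals, whose values of $\xi$ sum to zero. Since every old location monitors some component, $\xi_a=0$ for every terminal. Then $x(K)+x_a=1$. Almost surely, a terminal is therefore chosen exactly when no inner location of its copier is chosen, so the terminals of a copier are chosen together. Choosing the old location on that event proves the claim.

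The packing given by the claim is again $\theta$-regular. Restrict a $\theta$-regular random packing of the final instance to one copy, and undo the expansions. We obtain a random independent set of $H\square K_k$ of expected size $|V(H)|$. Lemma 5 applies. ∎

## Proof of Theorem 5

By Lemmas 2 and 6, a suitable copier gives NP-hardness at $r_D=\phi(d,t)m/\Delta$.

(a) Let $t$ be the largest multiple of $d$ not exceeding $\Delta-\sqrt\Delta$, and take a $(d,t)$-design. Replace one point by $s=\Delta-t+1$ terminals, and repeat each block through that point once for each terminal. Each inner location monitors $t+s-1=\Delta$ components, and $s(\Delta-t)>\Delta$. For large $\Delta$,

$$\frac{r_D}{B}=\frac{\Delta(d-1)+1}{t(d-1)+1}\le\frac{\Delta}{\Delta-\sqrt\Delta-d}\le1+\frac2{\sqrt\Delta}.$$

(b) Let $q=\Delta-2$. Take $J$ inner locations for each point of the affine plane of order $q$, and one terminal for each parallel class. Each line is a component, monitored from the locations of its points and from the terminal of its class.

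This is a copier with $d=Jq+1$, $t=q$ and $s=q+1$, and it satisfies $s(\Delta-t)=2q+2>\Delta$. Moreover,

$$\frac m{r_D}=\Delta\,\frac{Jq^2+1}{Jq+1}\ge\Delta(\Delta-2)-\varepsilon$$

for a sufficiently large constant $J$. ∎

## Proof of Corollary 1

Take an instance from the proof of Theorem 5(a), with $m_0$ components, budget $r_0=\theta m_0/\Delta$ and detection probability $p_1$. Put $\kappa=p_1/p_2$.

Add $N$ locations with probability $p_2$ and disjoint new monitoring sets of size $\Delta$, where $\kappa N$ and $\kappa\theta N$ are integers. Also add $m_1$ *isolated* components, each with its own location of probability $p_1$. Set

$$r_D=r_0+\kappa\theta N,\qquad r_A=m_1+2(m_0/\Delta+\kappa N)=m_1+2r_D/\theta.$$

Let $\rho$ equal $2/\Delta$ on the original components, $2\kappa/\Delta$ on the $N\Delta$ new ones, and $1$ on the isolated ones. Its entries sum to $r_A$. The quantity $p_v\rho(\mathcal C_v)$ equals $p_1$ at the isolated locations and $2p_1$ elsewhere. Hence every inspection strategy satisfies

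$$F(\pi)\le\rho\cdot\pi\le2p_1r_D. \tag{3}$$

If $H$ is $k$-colorable, combine the packing of Lemma 6 with $\kappa\theta N$ of the $N$ added locations, chosen uniformly. Every nonisolated component then has $\pi_e=p_1\theta$, so equality holds throughout (3).

Conversely, suppose that equality holds throughout (3). The second equality forces a random packing that uses no isolated location. The first says that $\rho$ minimizes $\rho\cdot\pi$ among marginals of sum $r_A$, so $\pi$ is constant where $0<\rho_e<1$. This constant must be $p_1\theta$. The packing is thus $\theta$-regular on the original instance, and $H$ is $k$-colorable.

Finally, $m-r_A\ge(\Delta-2)N$, so

$$\frac{r_D}{B}\le\frac{r_0+\kappa\theta N}{\kappa\theta^*(1-2/\Delta)N}.$$

Since $\theta\le(1+2/\sqrt\Delta)\theta^*$, this is at most $1+\varepsilon$ when $\Delta$ is large and $N$ is a large constant multiple of $r_0$. As $m_1$ grows from zero, $r_A/m$ increases from at most $2/\Delta$ toward one, in steps of at most $1/m$. Some $m_1=O(m_0+N)$ therefore gives $|r_A/m-\beta|\le\varepsilon$. ∎
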